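# Graph Clustering Without Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex clustering program of Chen, Sanghavi and Xu is monotone: once it returns a clustering, adding edges inside the clusters or deleting other edges cannot change its answer. On some graphs, however, it returns "Failure". We ask whether this output can be eliminated without losing monotonicity.

Rounding cannot do this efficiently: every monotone rounding of the program is NP-hard to compute. We give a different polynomial-time algorithm that clusters every graph, is monotone on every graph, and ignores node labels. It recovers the semi-random generalized stochastic blockmodel under a condition at least as weak as the original one, given the numbers of clusters and of clustered nodes. Without these two numbers, for cluster sizes in $[K,L]$ and edge densities $p>q$, the sign of $pK-qL$ is decisive up to noise terms. If it is positive, our algorithm succeeds. If it is negative, no label-free monotone method that always answers can succeed, whatever its running time. For planted bisection, we find the sharp threshold of such methods when tiny clusters are excluded, and it lies strictly above the information-theoretic one.

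## I. Introduction

This paper asks whether a robust clustering algorithm needs the option of giving up. Given a graph with adjacency matrix $A$ and a resolution $t\in(0,1)$, Chen, Sanghavi and Xu [1] solve, after rescaling,

$$\max_{0\le Y_{ij}\le 1}\ \langle A-tJ,Y\rangle-\lambda\|Y\|_*,\qquad \lambda=48\sqrt{t(1-t)n},\tag{1}$$

where $J$ is the all-one matrix. They report the optimum if it is the $0/1$ co-membership matrix of a clustering, and "Failure" otherwise. Their monotone lemma says that a unique optimum of this form survives all edge changes made in its favor. This is the source of their robustness to semi-random adversaries. They leave the rounding of other optima to future work.

We identify a graph on $V=[n]$ with its edge set, and with its adjacency matrix with unit diagonal. A *clustering* is a family of disjoint node sets of size at least two, and the remaining nodes are *unaffiliated*. We identify a clustering $Y$ with the graph in which each cluster is a clique, and write

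$$[A,Y]=\{A':\ A\cap Y\subseteq A'\subseteq A\cup Y\}.$$

One would like a clustering method $f$ to have three properties:

- **Total:** $f(A)$ is a clustering for every graph $A$. We then call $f$ a *rule*.
- **Monotone:** $f(A')=f(A)$ for all $A'\in[A,f(A)]$.
- **Label-free:** $f(\pi A)=\pi f(A)$ for every permutation $\pi$ of $V$.

Can an efficient method have all three and still recover planted clusters as well as (1) does?

### A. Our Contributions

We construct an efficient, label-free, monotone rule. Given the numbers of clusters and of clustered nodes, it recovers clusters of arbitrary sizes at least $K$ when

$$K(p-q)\gtrsim\sqrt{p(1-q)K\log n}+\sqrt{q(1-q)n}.$$

Without these two numbers, it recovers clusters with sizes in $[K,L]$ when $pK-qL$ exceeds the same quantity (Theorem 1).

We also show what is lost by giving up "Failure". Label-free monotone rules cannot handle a size ratio $L/K$ noticeably above $p/q$, whereas (1) handles any ratio (Theorem 2). Unless they output tiny clusters, they need a stronger signal for planted bisection, by a factor that we determine exactly (Theorem 3). Finally, rounding (1) monotonically is NP-hard, even if node labels may be used (Theorem 4).

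Sections II and III describe the algorithm and the model. Section IV states the results, and Sections V–IX prove them.

### B. Related Work

*1) Stochastic block models.* The use of monotonicity of convex relaxations against adversaries goes back to Feige and Kilian [2]. Chen and Xu [3] refined the guarantee of [1] to the condition displayed above, for equal cluster sizes. The sharp threshold for planted bisection was found in [4], [5]. Semidefinite programs attain it [6], and attain its extension to several unequal clusters against an adversary [7]. In these works, monotonicity of the output is established only on graphs where the relaxation is tight.

*2) Axioms for clustering.* Monotonicity on all inputs is the graph form of Kleinberg's consistency axiom [8]. Graph versions of his axioms are studied in [9], [10], and a weakened axiom in [11]. Efficient consistent methods include single linkage and methods based on minimum cuts [12]. We know of no earlier efficient monotone rule with a recovery guarantee comparable to that of [1]. Table I summarizes the situation.

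**Table I. Comparison with existing methods**

| Method | Total | Monotone | Label-free | Efficient | Recovers under the condition of [1] |
|---|---|---|---|---|---|
| Program (1) | no | where it answers | yes | yes | yes |
| Exhaustive likelihood search, fixed tie order | yes | yes | no | no | yes |
| Connected components | yes | yes | yes | yes | no |
| Algorithm 1, System I | yes | yes | yes | yes | yes |

## II. Algorithm

The algorithm has two parts. The first is a test that links pairs of nodes, and links more pairs as edges are added. The second turns any such test into a monotone rule.

**The pair test.** For a graph $G$ and a symmetric matrix $X$, let

$$\mathcal L_G(X)=\sum_{i<j}(G_{ij}-t)X_{ij}\,(e_i-e_j)(e_i-e_j)^\top .$$

A set $S$ is *$t$-connected* in $G$ if $\mathcal L_G(\mathbf 1_S\mathbf 1_S^\top)\succeq0$. To each pair $u\ne v$ we attach one of two systems of constraints.

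*System I* has parameters $r$ and $n_1$. Its domain is the set of symmetric $X\in[0,1]^{n\times n}$, and its constraints are

$$X\succeq0,\quad \mathcal L_G(X)\succeq0,\quad X\mathbf 1\le\mathbf 1,\quad\langle J,X\rangle\ge n_1,\quad \operatorname{tr}X\le r,\quad X_{uv}\ge 1/n .$$

*System II* has parameter $K$. Its domain is the set of fully symmetric arrays $\mu\in[0,1]^{V^4}$. It requires $\mu(u,v,u,v)\ge1$, and that each slice $X=\mu(a,b,\cdot,\cdot)$ satisfy

$$X\succeq0,\qquad\mathcal L_G(X)\succeq0,\qquad KX_{ij}\le\sum_lX_{lj}\quad\text{for all }i,j .$$

System I relaxes the statement that $u,v$ lie together in one of $r$ disjoint $t$-connected sets covering $n_1$ nodes. System II relaxes the statement that they lie in a $t$-connected set of size $K$.

The *penalty* of a point of the domain is the sum of the squared violations of the scalar constraints and the squared negative eigenvalues of the matrix constraints. Let $\nu_{uv}(G)$ be the minimum penalty. Set $\epsilon=n^{-6}$ and $\xi=\epsilon^2/n^2$. Lemma 4 in the Appendix computes a label-free approximation $\tilde\nu_{uv}(G)$ with error at most $\xi$. The graph of linked pairs is

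$$F(G)=\{uv:\ \tilde\nu_{uv}(G)\le(2|G|+1)\xi\},\tag{2}$$

where $|G|$ is the number of edges.

> **Algorithm 1 (Monotone Clustering).**
>
> Input: $A$, a rational $t\in(0,1)$, an integer $2\le K\le n$, and one of the two systems.
>
> Subroutine $\operatorname{core}(G)$: Start with the single cluster $Z=\{V\}$. Replace $Z$ by the connected components of $F(G\cap Z)\cap Z$ that have at least $K$ nodes, until $Z$ stops changing. Return $Z$.
>
> Main loop: Start with $Y=\emptyset$. Replace $Y$ by $\operatorname{core}(A\cup Y)$ until $Y$ stops changing. Output $Y$.

### A. Remarks about the Algorithm

*The two loops.* The subroutine keeps only clusters that are justified by in-cluster edges, so deleting other edges is harmless. The main loop fills in the clusters it has found and draws all consequences, so adding in-cluster edges is harmless.

*Borrowed ideas.* The term $2|G|\xi$ in (2) makes a numerical approximation exactly monotone, a device due to Tardos [13]. The subroutine imitates the usual recursion for maximal $k$-edge-connected subgraphs. Clustering by overlapping witnesses appears in [14]. System I uses the normalization of Peng and Wei [15], and System II is a lift in the style of Lovász and Schrijver [16].

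## III. The Generalized Stochastic Blockmodel

We use the model of [1], abbreviated GSBM. The true clustering $Y^*$ has $r$ clusters, each of size at least $K$, which together contain $n_1\le n$ nodes. Pairs become edges independently, with probability at least $p$ inside a cluster and at most $q$ otherwise. We call the model *uniform* if these probabilities equal $p$ and $q$.

In the *semi-random* GSBM, an adversary sees the resulting graph $A$ and replaces it by any member of $[A,Y^*]$. We assume $p>q$, since complementing the graph handles the other case.

## IV. Main Results: Performance Guarantees

### A. A Monotone Lemma

The first result makes no assumption on the input graph.

**Lemma 1.** *With either system, Algorithm 1 is a label-free monotone rule and runs in polynomial time.*

### B. Main Theorem

**Theorem 1.** *Consider the semi-random GSBM in one of two settings.*

*(I) The algorithm uses System I with the true $r$ and $n_1$. Put $\Delta=K(p-q)$.*

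*(II) The algorithm uses System II, and all clusters have size at most $L$. Put $\Delta=pK-qL$.*

*Suppose that $\Delta/4\le K(p-t)\le3\Delta/4$ and*

$$\Delta\ge c_1\Big(\sqrt{p(1-q)K\log n}+\sqrt{q(1-q)n}\Big),\tag{3}$$

*where $c_1$ is an absolute constant. Then Algorithm 1 outputs $Y^*$ with probability at least $1-n^{-8}$.*

In setting (I), the range of $t$ is that of [1, Theorem 1], and the condition there implies (3) up to the constant. Setting (II) requires $pK>qL$, a restriction absent from [1]. It cannot be avoided.

**Theorem 2.** *There is an absolute constant $c_2$ with the following property. Suppose that $pK\ge c_2$, $L<n$, and*

$$pK-qL\le-4\sqrt{pK}\,\log^3(pK).$$

*For every label-free monotone rule there is an $s\in[K,L]$ such that, in the uniform GSBM with one cluster of size $s$, the rule succeeds with probability at most $1/2$.*

### C. Consequences and Comparison with Literature

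*1) Planted clique.* Taking $p=1$ and $q=1/2$ in Theorems 1 and 2 gives the following.

**Corollary 1.** *Fix $\gamma\in(0,1)$, and let $K\ge c(\gamma)\sqrt n$ for a large enough constant $c(\gamma)$. Plant in $G(n,1/2)$ a clique of unknown size in $[K,L]$, where $L<n$. If $L\le(2-\gamma)K$, an efficient label-free monotone rule finds it with probability $1-o(1)$. If $L\ge(2+\gamma)K$, no label-free monotone rule does.*

Program (1) with $t=3/4$ finds cliques of all these sizes. It can do so only because it declines to answer on some other graphs.

*2) Planted bisection.* There is a price even when all parameters are known. Consider the uniform model with two clusters of size $n/2$, where $p=a\log n/n$ and $q=b\log n/n$ for constants $a>b>0$. Define

$$\psi(x,y)=y-x+x\log\frac xy,\qquad x_*=\frac{a-b}{\log(a/b)},\qquad I(a,b)=\psi(x_*,a)=\psi(x_*,b).$$

**Theorem 3.** *(a) If $I(a,b)>2$, then Algorithm 1 with System I, $K=n/2$ and $t=(x_*+o(1))\log n/n$ succeeds with probability $1-o(1)$.*

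*(b) If $I(a,b)<2$, then every label-free monotone rule that never outputs a cluster with fewer than $\log^2n$ nodes succeeds with probability $o(1)$.*

Unrestricted methods succeed when $(\sqrt a-\sqrt b)^2>2$ [4], [5]. The new condition is strictly stronger, because

$$I(a,b)=\min_x\max\{\psi(x,a),\psi(x,b)\}<\psi(\sqrt{ab},a)+\psi(\sqrt{ab},b)=(\sqrt a-\sqrt b)^2 .$$

The ratio of the two sides tends to $1/2$ as $a/b\to1$. The quantity $I(a,b)$ is known to govern the recovery of a single dense subgraph [6].

### D. Rounding the Convex Program

Call a rule $f$ a *rounding* of (1) if $f(A)=Y$ whenever the cluster matrix of $Y$ is the unique optimum of (1). Nothing is required on other graphs, and $f$ may use node labels.

Monotone roundings exist. One can maximize (1) over cluster matrices and break ties by a fixed order. A move toward the winner raises its objective at least as much as that of any competitor, so it remains the winner.

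**Theorem 4.** *Fix a rational $t\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no monotone rounding of (1) can be computed in polynomial time.*

## V. Proof of Lemma 1

The test $F$ has three properties.

- **(F1)** If $G\subseteq G'$, then $F(G)\subseteq F(G')$.
- **(F2)** If the system for $uv$ is feasible, then $uv\in F(G)$.
- **(F3)** If $uv\in F(G)$, then some point of the domain violates each scalar constraint by at most $\epsilon$ and makes each constrained matrix $\succeq-\epsilon I$.

Property (F2) is immediate. For (F3), note that $\nu_{uv}(G)\le(2|G|+2)\xi\le\epsilon^2$. For (F1), adding an edge adds a positive semidefinite matrix to $\mathcal L_G(X)$, so $\nu_{uv}$ cannot increase. Thus, for $G\subsetneq G'$, the left side of the inequality in (2) grows by at most $2\xi$, while the right side grows by at least $2\xi$.

Say that $G$ *supports* a clustering $Y$ if each cluster has at least $K$ nodes and induces a connected subgraph of $F(G\cap Y)$. The iterates of the subroutine decrease, and their limit is supported by $G$. By (F1) and induction, every supported clustering is contained in every iterate. So $\operatorname{core}(G)$ is the largest supported clustering. Using (F1) again,

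$$G\cap\operatorname{core}(G)\subseteq G'\ \Longrightarrow\ \operatorname{core}(G)\subseteq\operatorname{core}(G').\tag{4}$$

In particular, $\operatorname{core}$ is increasing, and so are the iterates $Y_k$ of the main loop. A strict chain of clusterings has at most $n$ members, so each loop has at most $n$ rounds. By Lemma 4, the algorithm runs in polynomial time and is label-free.

Let $Y$ be the output on $A$, and let $Y'_k$ be the iterates on some $A'\in[A,Y]$. We show by induction that $Y_k\subseteq Y_k'\subseteq Y$. Since $A'\cup Y_k'\subseteq A\cup Y$, we have $Y'_{k+1}\subseteq\operatorname{core}(A\cup Y)=Y$. Also

$$(A\cup Y_k)\cap Y_{k+1}\subseteq(A\cap Y)\cup Y_k\subseteq A'\cup Y'_k,$$

so (4) gives $Y_{k+1}\subseteq Y'_{k+1}$. Hence the output on $A'$ is $Y$. ∎

## VI. Proof of Theorem 1

### A. Step 1: Reduction to Two Graphs

A semi-random GSBM graph can be coupled to lie in $[A,Y^*]$, with $A$ drawn from the uniform model. By Lemma 1, it suffices to treat $A$. The output on $A$ is $Y^*$ provided that

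$$A\text{ supports }Y^*\qquad\text{and}\qquad F(A\cup Y^*)\subseteq Y^*.\tag{5}$$

Indeed, the first condition gives $Y_1\supseteq Y^*$. The second gives $\operatorname{core}(A\cup Y^*)\subseteq Y^*$, and hence $Y_k\subseteq Y^*$ for all $k$.

### B. Step 2: A Deterministic Condition

Write $i\sim j$ if $i$ and $j$ lie in a common true cluster. In particular, $i\not\sim i$ for unaffiliated $i$. Let $e(i,C)$ be the number of neighbors of $i$ in $C$. Let $E_{ij}=A_{ij}-q$ if $i\not\sim j$, and $E_{ij}=0$ otherwise.

**Proposition 1.** *Let $n\ge40$, $\sigma\ge\max\{1,\|E\|\}$ and $\tau\ge q$. Suppose that $e(i,C)\le\tau|C|$ for every cluster $C$ and $i\notin C$, and that*

$$g:=K(t-\tau)-3\sigma\ge\sigma .$$

*In setting (I), condition (5) holds if every cluster is $t$-connected.*

*In setting (II), condition (5) holds if every cluster is a union of $t$-connected $K$-sets with a common node, and some $d\ge\max_{C,\,i\notin C}e(i,C)$, $d\ge0$, satisfies*

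$$tK-d\ge1,\qquad 8\sigma tK(1-K/L)\le(tK-d)g.\tag{6}$$

### C. Step 3: Verifying the Condition

Since $\Delta\le K(p-q)\le Kp(1-q)$, condition (3) implies $\Delta\ge c_1^2\log n$. In particular $n\ge40$ when $c_1$ is large. Put $\sigma=\Delta/200$ and $\tau=q+\sigma/K$. In setting (II), put $d=qL+\sigma$.

The following estimates come from Lemma 3 and a union bound. For large $c_1$, they hold together with probability at least $1-n^{-8}$.

First, $\|E\|\le1+c(\sqrt{q(1-q)n}+\sqrt{\log n})\le\sigma$. Second, for $i\notin C$,

$$e(i,C)-q|C|\le c\big(\sqrt{q(1-q)|C|\log n}+\log n\big).$$

The right side is at most $\sigma|C|/K$. In setting (II) it is at most $\sigma$, because $q|C|\le qL\le pK$. So $\tau$ and $d$ are valid bounds.

Third, consider a fixed subset $S$ of a cluster, with $|S|=s\ge K$. Let $A_S$ be its adjacency matrix with zero diagonal. On vectors supported on $S$ and orthogonal to $\mathbf 1_S$, the form $\mathbb EA_S$ is nonpositive. On that subspace, the least eigenvalue of $\mathcal L_A(\mathbf 1_S\mathbf 1_S^\top)$ is therefore at least

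$$\min_{i\in S}e(i,S\setminus\{i\})-\|A_S-\mathbb EA_S\|-ts\ \ge\ \frac{\Delta s}{4K}-c'\big(\sqrt{p(1-q)s\log n}+\log n\big)\ \ge\ 0 .$$

We need this for at most $n$ sets. In setting (I), they are the clusters. In setting (II), we fix $K-1$ nodes in each cluster and add each remaining node of that cluster in turn.

Finally, $K(t-q)\ge\Delta/4$, so $g=K(t-q)-4\sigma\ge K(t-q)/2\ge\sigma$. In setting (II) we have $tK\ge qL+\Delta/4$. This gives $tK-d\ge16\sigma$ and $tK(1-K/L)\le K(t-q)\le2g$, which imply (6). Theorem 1 now follows from Proposition 1. ∎

### D. Proof of Proposition 1

Let $P=\sum_C\mathbf 1_C\mathbf 1_C^\top/|C|$, summed over the true clusters, and let $\Pi=I-P$.

For the graph $A\cap Y^*$, the matrix $P$ solves System I whenever $u\sim v$. The array $\mathbf 1_S^{\otimes4}$ solves System II whenever $u,v$ lie in a $t$-connected $K$-subset $S$ of a cluster. By (F2), $A$ supports $Y^*$.

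For the second part of (5) we need a certificate. Its blockwise rank-one correction follows the approach of [7]. Put $\theta=\tau+\sigma/K$.

**Lemma 2.** *There is a symmetric $W=\Pi W\Pi$ with $\|W\|\le2\sigma$, such that $W_{ij}=0$ for $i\sim j$ and $W_{ij}\ge A_{ij}-\theta$ for $i\not\sim j$.*

*Proof.* For distinct clusters $C,D$ and $i\in C$, $j\in D$, let $\alpha_i=e(i,D)/|D|$ and $\beta_j=e(j,C)/|C|$. Let $\gamma$ be the edge density between $C$ and $D$. All three are at most $\tau$. On such blocks define

$$R_{ij}=\frac{(\alpha_i-\gamma)(\beta_j-\gamma)}{\theta-\gamma},$$

and put $R_{ij}=0$ elsewhere. Then $R=\Pi R\Pi$. Take $W=\Pi E\Pi+R$, which vanishes inside clusters. Between clusters,

$$W_{ij}-(A_{ij}-\theta)=\theta-\alpha_i-\beta_j+\gamma+R_{ij}=\frac{(\theta-\alpha_i)(\theta-\beta_j)}{\theta-\gamma}\ge0 .$$

If $i\in C$ and $j$ is unaffiliated, then $W_{ij}=A_{ij}-e(j,C)/|C|$. If both are unaffiliated, then $W_{ij}=A_{ij}-q$. This proves the entrywise claims.

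For a vector $x$, let $x_C$ be its restriction to $C$, and put $z_{CD}=x_C^\top\Pi E\mathbf 1_D/|D|$. Using $\theta-\gamma\ge\sigma/K$, $|D|\ge K$ and Bessel's inequality,

$$|x^\top Rx|\le\frac K\sigma\sum_{C\ne D}|z_{CD}z_{DC}|\le\frac1\sigma\sum_{C\ne D}|D|\,z_{CD}^2\le\frac1\sigma\sum_C\|E\Pi x_C\|^2\le\sigma\|x\|^2 .$$

Hence $\|W\|\le2\sigma$. ∎

Let $G=A\cup Y^*$. Write $X(S,T)=\mathbf 1_S^\top X\mathbf 1_T$ and $\operatorname{cr}(X)=\sum_{i\not\sim j}X_{ij}$. Suppose that $X$ is symmetric and entrywise nonnegative, with $X\succeq-\eta I$ and $\mathcal L_G(X)\succeq-\eta I$.

Sum the quadratic form of $\mathcal L_G(X)$ over the indicators of the clusters and of the individual unaffiliated nodes. Adding nonnegative diagonal terms gives $\sum_{i\not\sim j}(A_{ij}-t)X_{ij}\ge-n\eta$. Hence

$$(t-\theta)\operatorname{cr}(X)\le\langle W,X\rangle+n\eta.$$

The matrix $2\sigma\Pi-W$ is positive semidefinite with trace at most $4\sigma n$, so $\langle W,X\rangle\le2\sigma\langle\Pi,X\rangle+4\sigma n\eta$. Multiplying by $K$, we obtain

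$$(g+2\sigma)\operatorname{cr}(X)\le2\sigma K\langle\Pi,X\rangle+5\sigma n^2\eta.\tag{7}$$

Assume now that $uv\in F(G)$ with $u\not\sim v$, and take the point provided by (F3).

**Setting (I).** Each quantity $(1+\epsilon)|C|-X(C,C)$ is nonnegative, and $\sum_CX(C,C)\ge n_1-\epsilon-\operatorname{cr}(X)$. Since $\operatorname{tr}X\le r+\epsilon$,

$$K\langle\Pi,X\rangle\le K\epsilon+\sum_C\frac K{|C|}\big((1+\epsilon)|C|-X(C,C)\big)\le\operatorname{cr}(X)+3n\epsilon .$$

By (7) and $g\ge\sigma$, we get $\operatorname{cr}(X)\le11n^2\epsilon$. This contradicts $X_{uv}\ge1/n-\epsilon$.

**Setting (II).** View $\mu$ as a measure on quadruples $(a,b,i,j)$, and define

$$M=\mu\{i\not\sim j\},\qquad Q=\mu\{a\not\sim b,\ i\not\sim j\},\qquad T=\mu\{a\sim b\sim i\not\sim j\}.$$

If $i\not\sim j$, then at least one of four cases holds: $a\not\sim b$; or both $a\not\sim i$ and $b\not\sim j$; or $a\sim b\sim i$; or $a\sim b\sim j$. By the symmetry of $\mu$,

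$$M\le2Q+2T.\tag{8}$$

A sum $X$ of $k$ slices satisfies the slice constraints with error $\eta=k\epsilon$. We use this twice.

*Bounding $Q$.* We have $K\operatorname{tr}X\le\langle J,X\rangle+n\eta$ and $\langle P,X\rangle\ge(\langle J,X\rangle-\operatorname{cr}(X))/L$. Therefore

$$K\langle\Pi,X\rangle\le(1-K/L)\langle J,X\rangle+\operatorname{cr}(X)+n\eta .$$

Let $X$ be the sum of the slices with $a\not\sim b$, so that $\langle J,X\rangle=M$ and $\operatorname{cr}(X)=Q$. Then (7) gives

$$Q\le\frac{2\sigma(1-K/L)}g\,M+7n^4\epsilon.\tag{9}$$

*Bounding $T$.* For a cluster $C$, test $\mathcal L_G(X)$ on $\mathbf 1_C$. Then use the entrywise constraints and the bound $e(j,C)\le d$:

$$tK\,X(C,C^c)\le K\sum_{i\in C,\,j\notin C}A_{ij}X_{ij}+n^2\eta\le d\,X(V,C^c)+2n^2\eta .$$

Thus $(tK-d)X(C,C^c)\le d\,X(C^c,C^c)+2n^2\eta$. Let $X$ be the sum of the slices with $a,b\in C$, and add over all clusters. The quadruples counted on the right have $a\not\sim i$ and $b\not\sim j$, so

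$$(tK-d)T\le dQ+2n^4\epsilon.\tag{10}$$

Combining (8), (10), (9) and (6), in that order,

$$M\le\frac{2tK}{tK-d}\,Q+4n^4\epsilon\le\frac M2+18n^5\epsilon .$$

Hence $M\le36/n$. This contradicts $M\ge\mu(u,v,u,v)\ge1-\epsilon$. ∎

## VII. Proof of Theorem 2

Suppose that a label-free monotone rule $f$ succeeds with probability above $1/2$ for every size in $[K,L]$. Let $H(s,j)$ consist of an $s$-clique, one extra node adjacent to $j\le s$ of its nodes, and isolated nodes.

A binomial variable has a median between the floor and the ceiling of its mean. So, in the model with a cluster of size $s+1$, the rule succeeds on some graph in which a given cluster node has at most $\lceil ps\rceil$ neighbors in the cluster. In the model with a cluster of size $s$, it succeeds on some graph in which a given outside node has at least $\lfloor qs\rfloor$ neighbors in the cluster. Monotonicity and relabeling give two facts.

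- **(i)** If $s+1\in[K,L]$ and $j\ge ps$, then $f(H(s,j))$ is one cluster, made of the clique and the extra node.
- **(ii)** If $s\in[K,L]$ and $j\le qs$, then $f(H(s,j))$ is the clique alone.

Put $\delta=\log^3(pK)/\sqrt{pK}$. Then $qL\ge(1+4\delta)pK$, and so $L>(1+4\delta)K$. For large $c_2$ we have $\delta\le1/4$. Lemma 5 gives a bipartite graph $\Gamma$ of density $\beta\in[p,(1+\delta)p]$, with $m$ nodes on each side, where

$$m\le\frac{c\log^5(pK)}{p\delta}\le\delta K .$$

Replace the right nodes of $\Gamma$ by classes of equal size, forming a set $C$ with $K\le|C|<K+m$. Replace the left nodes by classes of equal size, forming a set $U$ with $s:=|C|+|U|-1\in(L-m,L]$. Then $|U|\ge2$.

Define $B$ by joining adjacent classes completely, making $C$ a clique, and leaving all nodes outside $C\cup U$ isolated. Each node of $U$ has degree $j=\beta|C|$, and

$$p|C|\le j\le(1+\delta)^2pK\le(1+3\delta)pK\le qL-pm\le qs .$$

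Let $Y=f(B)$, and fix $u\in U$. The automorphisms of $B$ preserve $Y$ and act transitively on the edges between $U$ and $C$. So $Y$ contains either none of these edges or all of them.

If it contains none, delete the edges at $U\setminus\{u\}$. The result is a copy of $H(|C|,j)$ in $[B,Y]$. By (i), $C\cup\{u\}$ is a cluster of $Y$, a contradiction.

If it contains all, then $C\cup U$ lies in one cluster, since $\Gamma$ is connected. Complete $(C\cup U)\setminus\{u\}$ to a clique. The result is a copy of $H(s,j)$ in $[B,Y]$. By (ii), $u$ is unaffiliated in $Y$, again a contradiction. ∎

## VIII. Proof of Theorem 3

**Part (a).** Choose $\eta>0$ with $b<x_*-\eta$ and $x_*+\eta<a$, such that $\psi(x_*+\eta,a)>2$ and $\psi(x_*-\eta,b)>2$. By the Chernoff bound and a union bound, with probability $1-o(1)$ every node has at least $\frac12(x_*+\eta)\log n$ neighbors in its own cluster and at most $\frac12(x_*-\eta)\log n$ in the other.

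By Lemma 3, the spectral norms in Section VI-C are $O(\sqrt{\log n})$. The eigenvalue bound there shows that both clusters are $t$-connected. Proposition 1 now applies with $\tau=(x_*-\eta)\log n/n$ and $\sigma=O(\sqrt{\log n})$.

**Part (b).** Let $j=\lfloor\frac12x_*\log n\rfloor$. We claim that, with probability $1-o(1)$, each cluster contains

- a node with at most $j$ neighbors in its own cluster, and
- a node with at least $j+1$ neighbors in the other cluster.

By Stirling's formula, a binomial variable with $(1+o(1))n/2$ trials and success probability $p$ or $q$ takes each of the values $j$ and $j+1$ with probability $n^{-I(a,b)/2+o(1)}$. The cross-degrees of the nodes of one cluster are independent, which proves the second item.

For the first item, fix a subset $S$ of a cluster $C$ with $|S|=\lceil n/\log^2n\rceil$. The degrees from $S$ into $C\setminus S$ are independent, so one of them equals $j$ with probability $1-o(1)$. The first node for which this happens has a neighbor in $S$ with probability at most $p|S|=o(1)$.

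It remains to show that $f$ fails on every graph with these two properties. Suppose that it succeeds on one.

Take disjoint cliques $C_1,C_2$ of size $n/2-1$, and subsets $D_k\subset C_k$ of size $j$. Add two nonadjacent nodes $u,v$, each joined to $D_1\cup D_2$, and call this graph $B$. Form two more graphs:

- $B_1$, by deleting the edges from $u$ to $D_2$ and from $v$ to $D_1$;
- $B_2$, by adding to $B$ all edges from $u$ to $C_1$ and from $v$ to $C_2$.

Up to relabeling, both arise from the successful graph by monotone changes. Hence

$$f(B_1)=f(B_2)=\{C_1\cup\{u\},\ C_2\cup\{v\}\}.$$

Let $Y=f(B)$. It differs from this bisection, because exchanging $u$ and $v$ preserves $B$. So $B_1\notin[B,Y]$, and $Y$ contains an edge of $B$ at $u$ or $v$. These edges form one orbit under the automorphisms of $B$. Thus $\{u,v\}\cup D_1\cup D_2$ lies in one cluster, which every automorphism preserves.

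This cluster has at least $\log^2n>2j+2$ nodes, so it contains a further node. The remaining nodes form one orbit, so $Y=\{V\}$. But then $B_2\in[B,Y]$ and $f(B_2)=\{V\}$, a contradiction. ∎

## IX. Proof of Theorem 4

For a graph $H$ on $m$ nodes with clique number $\omega$, it is NP-hard to distinguish $\omega\ge m^{0.9}$ from $\omega\le m^{0.1}$ [17], [18]. Let $f$ be a monotone rounding, and let $m$ be large. We construct a graph $B$ such that $f(B)\ne\emptyset$ in the first case and $f(B)=\emptyset$ in the second.

**An optimality condition.** Let $Y$ be a cluster matrix, and let $P$ project onto its range. Suppose that $W$ is symmetric, $PW=0$ and $\|W\|\le\lambda$. Suppose also that

$$M=A-tJ-\lambda P-W$$

is positive on the support of $Y$ and negative elsewhere. Then $Y$ is the unique optimum of (1). Indeed, $\|\lambda P+W\|\le\lambda$, so the objective at any feasible $Y'$ is at most $\langle M,Y'\rangle$, with equality at $Y$.

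**The construction.** Choose a prime $\ell\in[m^2,2m^2]$, and put $b=\ell^2$. Fix $h$ directions in the plane $\mathbb F_\ell^2$. Let $N_k$ be the $b\times b$ matrix indicating that two points lie on a common line of the $k$-th direction. Then

$$Q=\sum_{k\le h}N_k-(h-1)I$$

is a symmetric $0/1$ matrix with unit diagonal and row sums $\rho b:=h(\ell-1)+1$. On $\mathbf 1^\perp$, the matrices $N_k/\ell$ are mutually orthogonal projections, so $\|Q-\rho J\|\le\ell$. Choose $h$ so that

$$t+m^{-0.3}\le\rho\le t+2m^{-0.3}.$$

Next choose $n$ so that $\kappa:=\lambda/(1-t)$ is a non-integer in $[m^{0.2}b,\,2m^{0.2}b]$. This is possible because consecutive values of $\kappa$ differ by $o(1)$. The number $n$ is polynomial in $m$ and exceeds $mb$. Let $B=H\otimes Q$, padded with isolated nodes to size $n$. Recall that $H$ has unit diagonal.

**Output clusters are large and dense.** Let $A$ consist of disjoint cliques, possibly with one additional node $u$. Isolated nodes other than $u$ count as cliques. The node $u$ is joined to $j\le mb$ nodes of one clique $C_0$, where $j<t|C_0|$. We claim that the unique optimum of (1) consists of the cliques larger than $\kappa$.

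Let $P'$ project onto the span of the indicators of all the cliques. Let $W'$ be symmetric, with $W'_{uu}=1$, with $W'_{ui}=A_{ui}-j/|C_0|$ for $i\in C_0$, and with zeros elsewhere. If $u$ is absent, put $W'=0$. Then $P'W'=0$ and $\|W'\|\le1+\sqrt{mb}\le\lambda$.

Take $W=\lambda(P'-P)+W'$. The matrix $M$ equals $1-t-\lambda/|C|$ on each clique $C$, equals $j/|C_0|-t$ between $u$ and $C_0$, and equals $-t$ elsewhere. This proves the claim.

Now let $S$ be a cluster of $Y=f(B)$. Since $Y\in[B,Y]$, we have $f(Y)=Y$, and the claim gives $|S|>\kappa$. Suppose that some $u\in S$ has fewer than $t(|S|-1)$ neighbors in $B[S]$. Remove from $Y$ the pairs at $u$ that are absent from $B$. The resulting graph lies in $[B,Y]$, yet the claim makes $u$ unaffiliated, a contradiction. Hence $S$ contains no padding node, and

$$|S|>\kappa,\qquad \mathbf 1_S^\top B\mathbf 1_S\ge t|S|^2.\tag{11}$$

**The case $\omega\le m^{0.1}$.** Suppose that $f(B)$ has a cluster $S$, of size $s$. Let $x_a\le b$ count the nodes of $S$ lying over the node $a$ of $H$. The Motzkin–Straus inequality [19] gives $x^\top(H-I)x\le(1-1/\omega)s^2$. Also $\|B-\rho H\otimes J\|\le m\ell$ on the unpadded nodes. So (11) implies

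$$t\le\rho\Big(1-\frac1\omega+\frac bs\Big)+\frac{m\ell}s\le(t+2m^{-0.3})(1-m^{-0.1}+m^{-0.2})+\frac1m .$$

This is false for large $m$. Hence $f(B)=\emptyset$.

**The case $\omega\ge m^{0.9}$.** Let $S$ consist of the $\omega b$ nodes over a maximum clique, and let $A$ keep only the edges of $B$ inside $S$. Take $W=J_\omega\otimes(Q-\rho J)$ on $S\times S$, and the identity on the other nodes. Then $W\mathbf 1_S=0$ and $\|W\|\le m\ell\le\lambda$. On $S\times S$, the entries of $M$ equal

$$\rho-t-\frac\lambda{\omega b}\ge m^{-0.3}-2m^{-0.7}>0,$$

and elsewhere they equal $-t$. So $f(A)=\{S\}$. Since $A\in[B,\emptyset]$, monotonicity forces $f(B)\ne\emptyset$. ∎

## X. Conclusion

The output "Failure" is what lets (1) be label-free, monotone and indifferent to cluster sizes at the same time. It cannot be removed by an efficient monotone rounding unless $\mathrm P=\mathrm{NP}$. A different algorithm removes it when $r$ and $n_1$ are known, or when the ratio of cluster sizes is below $p/q$ by a margin covering the noise.

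Two cases remain open. We do not know whether an efficient monotone rule that uses node labels, and is not a rounding of (1), can match [1] given only $t$. We also do not know whether Theorem 3(b) holds for rules that may output tiny clusters. Finally, the running time of Algorithm 1 is a polynomial of high degree, and a practical version would be of interest.

## Appendix: Technical Lemmas

The first lemma combines Bernstein's inequality with [20, Corollary 3.12 and Remark 3.13].

**Lemma 3.** *There is an absolute constant $c$ with the following property. Let $N\le n$, and consider independent centered variables bounded by $1$ in absolute value, with variances at most $v$. Each of the following holds with probability at least $1-n^{-11}$.*

- *A sum of $N$ such variables is at most $c(\sqrt{vN\log n}+\log n)$ in absolute value.*
- *A symmetric $N\times N$ matrix with such entries on and above the diagonal has norm at most $c(\sqrt{vN}+\sqrt{\log n})$.*

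**Lemma 4.** *One can compute in polynomial time a rational $\tilde\nu_{uv}(G)$ within $\xi$ of $\nu_{uv}(G)$ that is invariant under simultaneous relabeling of $G$ and $\{u,v\}$.*

*Proof.* The penalty is convex and differentiable. Its gradient is a linear function of the scalar violations and of the negative parts $M_-$ of the constrained matrices. Let the integer $N=n^{O(1)}$ bound the diameter of the domain, the gradient, and the norms of these matrices.

The Bernstein polynomial $\varphi$ of degree $k$ for $\min\{x,0\}$ on $[-N,N]$ has rational coefficients and error $O(N/\sqrt k)$. Replacing $M_-$ by $\varphi(M)$ therefore gives the penalty and its gradient to any inverse-polynomial accuracy, in exact rational arithmetic.

Run $T$ steps of projected gradient descent from $0$, with $T$ a perfect square and step size $T^{-1/2}$. Projection onto the domain consists of symmetrizing and then clipping each entry. After each step, round all entries down to a common grid. Keep the gradient errors and rounding errors below $1/T$ in Euclidean norm.

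The usual telescoping of squared distances to a minimizer shows that the average iterate has penalty within $O(N^2/\sqrt T)$ of the minimum. For a suitable polynomial $T$, its approximate penalty is the required number. Every operation used commutes with relabeling. ∎

**Lemma 5.** *For $0<p\le1$ and $0<\delta\le1/4$, there is a connected regular bipartite graph with $m\le c\log^5(1/\delta)/(p\delta)$ nodes on each side and density $\beta\in[p,(1+\delta)p]$, whose side-preserving automorphisms act transitively on its edges. Here $c$ is an absolute constant.*

*Proof.* The product of two bipartite graphs has the products of the corresponding sides as its sides, with adjacency required in both coordinates. It multiplies side sizes and densities, and preserves regularity and edge-transitivity. It also preserves connectivity, since an even walk can be lengthened by going back and forth along an edge.

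We use two kinds of factor: the $2k$-cycle, of density $2/k$, and the *$k$-crown* for $k\ge3$. The latter is $K_{k,k}$ minus a perfect matching. Multiplying by a $k$-crown lowers the residual $R=\log(\beta/p)$ by $w(k)=-\log(1-1/k)$, where

$$\frac1k\le w(k)\le\frac1{k-1},\qquad w(k-1)-w(k)\le\frac1{k(k-2)}.$$

Start from the cycle with $k=\lfloor2/p\rfloor$, for which $0\le R\le\log(3/2)$. At most seven $17$-crowns bring $R$ into $[0,1/16]$.

Choose $N\ge0$ and $y_0\in(1/4,1/2]$ so that the sequence $y_i=y_{i-1}^2$ ends at $y_N=2\delta$. Then $2^N\le\log_2(1/\delta)$. For $i=1,\dots,N$, we pass from $R\le y_{i-1}/4$ to $R\le y_i/4$ as follows.

If $R<y_i/4$, do nothing. Otherwise use the smallest $k$ with $w(k)\le R-y_i/8$. The bounds on $w$ give $8\le1/R\le k\le3/R$ and $w(k-1)-w(k)\le\frac43R^2\le y_i/8$. So the new residual lies in $[y_i/8,\,y_i/4]$.

If the first such crown is used at step $i$, its size is at most $12/y_i$. The crown at each later step $l$ has size at most $24/y_{l-1}$. Since $y_i\cdot y_iy_{i+1}\cdots y_{N-1}=y_N$, the product of these sizes is at most

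$$24^N/y_N=O\big(\delta^{-1}\log^5(1/\delta)\big).$$

At the end $0\le R\le\delta/2$, so $p\le\beta\le(1+\delta)p$. ∎
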